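\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assume}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ortho}{ortho}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}^N}
\newcommand{\HS}{\mathrm{HS}}

\title{Size-Independent Complexity of Perturbed Line Search Methods\\ with Orthogonality Constraints}
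\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a gradient type line search method on the Grassmann manifold as the number $N$ of orthonormal vectors grows. The method takes a small random step at regular intervals. Its other step sizes are arbitrary, provided that they are bounded below and satisfy a possibly non-monotone sufficient decrease condition. We assume that the ambient dimension is $O(N)$ and that the energy, as a function of the density matrix, obeys smoothness bounds independent of $N$. From any initial guess, $\tilde O(\epsilon^{-5})$ iterations then give a point where, in expectation, the gradient has norm $O(\epsilon\sqrt N)$ and the negative part of the Hessian has Hilbert--Schmidt norm $O(\epsilon N)$. The number of iterations does not depend on $N$.

For Kohn--Sham models on a grid of fixed spacing, with a screened Hartree term and a smooth exchange-correlation term, this point satisfies the aufbau principle up to an expected error $O(\epsilon+N^{-1/2})$ per electron. If the model is also convex in the density matrix, as the reduced Hartree--Fock model is, then $\tilde O(\epsilon^{-4})$ iterations bring the expected energy per electron within $O(\epsilon+N^{-1/2})$ of its \emph{global} minimum. Neither a spectral gap nor weak coupling is needed. The results cover the backtracking-free strategy of Dai, Zhang and Zhou with an explicit step radius.
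\end{abstract}

\section{Introduction}
The problem
\begin{equation}\label{prob}
\min_{U\in\mathcal M^N}E(U)=\cE(UU^T),\qquad
\mathcal M^N=\{U\in\mathbb R^{N_g\times N}:U^TU=I_N\},
\end{equation}
includes the computation of invariant subspaces and the discretized Hartree--Fock and Kohn--Sham models \cite{CKL,EAS,SRNB}. In electronic structure calculations, $N$ counts the orbitals and $N_g$ the grid points. Both are proportional to the size of the physical system, and so is the energy.

Line search methods solve \eqref{prob} without diagonalizing a Hamiltonian \cite{APS,SRNB,ZZWZ}. They work well with Barzilai--Borwein step sizes \cite{BB} and the non-monotone condition of Zhang and Hager \cite{ZH}. Dai, Zhang and Zhou \cite{DZZ} replaced backtracking by an estimator built from the Hessian, together with a bound on the step length. They proved that, for suitable bounds, a subsequence of the gradients tends to zero. Two questions remain. Is the computed state close to the ground state in energy? And how does the number of iterations grow with the system? The experiments in \cite{DZZ} show no systematic growth. Their method takes 334 iterations for $N=15$ and, with a slightly larger tolerance, 368 for $N=3116$, although some systems in between take thousands.

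The existing theory does not answer these questions. Gradient methods approach critical points, and converge linearly near a nondegenerate minimizer \cite{CKL,SRNB}. The aufbau principle, which says that the $N$ lowest levels of the Hamiltonian are the occupied ones, holds at minimizers under gap conditions but can fail in general \cite{LWWUY}; see \cite{Occ} for an estimate of the failure by second variation. The optimal damping algorithm \cite{CLB} works on the convex hull of the feasible density matrices, but it solves an eigenvalue problem at every step.

Randomly perturbed gradient methods escape saddle points \cite{GHJY,JNGKJ}, also on manifolds \cite{CB,SFF}. Combined with landscape results of Burer--Monteiro type \cite{BVB,MMMO}, this gives global guarantees. However, those analyses follow one direction of negative curvature at a time and certify an energy decrease that does not grow with $N$. As the initial energy error is of order $N$, the resulting iteration bounds are at least of order $N$.

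In this paper, we show that a line search method leaves all significant directions of negative curvature at once. We add to the gradient method one small Gaussian step per cycle of fixed length. We assume that $N_g=O(N)$, that $\cE$ satisfies Assumption \ref{smooth} with a constant independent of $N$, and that the step sizes are bounded below and give sufficient decrease over each cycle. The following statements then hold from every initial guess, with $\tilde O$ hiding powers of $\log(1/\epsilon)$ and nothing that depends on $N$.
\begin{itemize}
\item After $\tilde O(\epsilon^{-5})$ iterations, a randomly selected iterate is second order stationary in a mean square sense (Theorem \ref{main1}).
\item That iterate satisfies the aufbau principle up to an expected energy $O(\epsilon N)+\chi$, where $\chi$ bounds the Hilbert--Schmidt norm of the positive part of $\nabla^2\cE$. If $\cE$ is convex, then after $\tilde O(\epsilon^{-4})$ iterations the expected energy is within $O(\epsilon N)+\chi$ of the global minimum (Theorem \ref{main2}). For screened Kohn--Sham models with smooth exchange-correlation, $\chi=O(\sqrt N)$ (Corollary \ref{KS}).
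\item The strategy of \cite{DZZ} produces such step sizes when its radius is given by an explicit formula (Theorem \ref{adapt}). With a constant radius, as used in the experiments there, lowering the energy by an amount of order $N$ takes $\Omega(\sqrt N)$ iterations (Proposition \ref{radius}).
\end{itemize}
We know of no earlier size-independent bound for reaching the global minimum of a nonlinear model by direct minimization. Note that \eqref{prob} is nonconvex even if $\cE$ is convex, and may have local minimizers that are not global (Remark \ref{sharp}).

The closest earlier idea is due to Sellke \cite{Se}. He showed that low temperature Langevin dynamics on a high-dimensional sphere reaches the energies of approximate local optima in dimension-free time, because it cannot stay near points with a macroscopic number of unstable directions. That argument concerns a diffusion in continuous time, and uses a third derivative that becomes small with the dimension. In \eqref{prob}, rotating one orbital can change the Hessian by order one. We therefore measure all nonlinear errors in the trace norm, and test them against a random solution of the adjoint linearized iteration whose spectral norm stays bounded. This also lets us treat step sizes that are unbounded and depend on the perturbation. From \cite{JNGKJ} we take the observation that a small energy decrease implies a small displacement.

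Section \ref{sec-pre} describes the setting and the method. Section \ref{sec-main} proves the complexity bounds, and Section \ref{sec-adapt} treats the adaptive step size strategy. Section \ref{sec-ks} applies the results to electronic structure models. Concluding remarks are in Section \ref{sec-end}, and Appendix \ref{app} contains the estimates for the retraction.

\section{Preliminary}\label{sec-pre}
\subsection{Setting}
Let $1\le N<N_g$. We write $\langle A,B\rangle=\tr(A^TB)$, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and trace norms. We often use
\[
|\langle A,B\rangle|\le\|A\|_2\|B\|_*,\qquad \|AB\|_*\le\|A\|_F\|B\|_F .
\]
For a self-adjoint operator $\mathcal A$ on a space of matrices, $\mathcal A_+\succeq0$ and $\mathcal A_-\succeq0$ are its positive and negative parts. The Hilbert--Schmidt norm $\|\mathcal A\|_\HS$ is the Euclidean norm of its eigenvalues, and $\|\mathcal A\|$ is their largest modulus.

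The convex hull of the projectors $UU^T$, $U\in\mathcal M^N$, is
\[
\cF=\{\Gamma=\Gamma^T\in\mathbb R^{N_g\times N_g}:0\preceq\Gamma\preceq I,\ \tr\Gamma=N\}.
\]
Let $\cE$ be twice continuously differentiable near $\cF$ in the space of symmetric matrices. We call $H(\Gamma)=\nabla\cE(\Gamma)$ the Hamiltonian and put $\cK(\Gamma)=\nabla^2\cE(\Gamma)$.

\begin{assume}\label{smooth}
There is $L>0$ such that, for all $\Gamma,\Gamma'\in\cF$ and all symmetric $X$,
\begin{enumerate}
\item[(i)] $\|H(\Gamma)\|_2\le L$;
\item[(ii)] $\|\cK(\Gamma)X\|_F\le L\|X\|_F$ and $\|\cK(\Gamma)X\|_*\le L\|X\|_*$;
\item[(iii)] $\|H(\Gamma')-H(\Gamma)-\cK(\Gamma)(\Gamma'-\Gamma)\|_*\le L\|\Gamma'-\Gamma\|_F^2$.
\end{enumerate}
\end{assume}

This assumption is in force throughout. Section \ref{sec-ks} gives models for which $L$ is independent of the size. By (i) and (ii),
\begin{equation}\label{lip}
|\cE(\Gamma')-\cE(\Gamma)|\le L\|\Gamma'-\Gamma\|_*\le2LN,\qquad
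\|H(\Gamma')-H(\Gamma)\|_F\le L\|\Gamma'-\Gamma\|_F .
\end{equation}

For $U\in\mathcal M^N$, write $P=UU^T$, $Q=I-P$, $H=H(P)$ and $\cK=\cK(P)$. The tangent space of the Grassmann manifold is $\mathcal T_U=\{D:U^TD=0\}$. The gradient and Hessian of $E$ are \cite{EAS}
\begin{align}
\nabla_GE(U)&=2QHU,\notag\\
\nabla_G^2E(U)[D]&=2(QHD-DU^THU)+2Q\,\cK(DU^T+UD^T)\,U .\label{hess}
\end{align}
Hence $\|\nabla_GE(U)\|_2\le2L$ and $\|\nabla^2_GE(U)\|\le6L$. We measure stationarity by
\begin{equation}\label{Theta}
\Theta(U)=\Big(N\|\nabla_GE(U)\|_F^2+\big\|\big(\nabla_G^2E(U)\big)_-\big\|_\HS^2\Big)^{1/2}.
\end{equation}
This quantity vanishes exactly at second order critical points. If $N_g=O(N)$, it is at most of order $LN$, like the variation of the energy.

As retraction we use $\ortho(U,D,t)$, the orthonormal factor in the QR factorization of $U+tD$. Only its range matters, so the polar factor would serve equally well.

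\begin{lemma}\label{retr}
Let $D\in\mathcal T_U$, $U_+=\ortho(U,D,1)$, $X=U_+U_+^T-UU^T$ and $\dot P=DU^T+UD^T$. Then
\begin{equation}\label{r1}
\|X\|_F\le\sqrt2\|D\|_F,\qquad \|X\|_*\le2\|D\|_*,\qquad \|X-\dot P\|_*\le2\|D\|_F^2 .
\end{equation}
With $G=\nabla_GE(U)$, we also have
\begin{align}
E(U_+)&\le E(U)+\langle G,D\rangle+3L\|D\|_F^2,\label{r2}\\
E(U_+)&\le E(U)+\langle G,D\rangle+\tfrac12\langle D,\nabla_G^2E(U)[D]\rangle+5L\|D\|_2\|D\|_F^2 .\label{r3}
\end{align}
\end{lemma}

The proof is in Appendix \ref{app}.

\subsection{Perturbed line search method}

\begin{algo}[\bf Perturbed line search method]\label{alg1}
Given $W_0\in\mathcal M^N$, $\sigma>0$ and $K\in\mathbb N$, carry out the following cycle for $j=0,1,2,\dots$
\begin{enumerate}
\item Draw a new matrix $\Xi'\in\mathbb R^{N_g\times N}$ of independent standard normal entries. Set
\[
\Xi=N_g^{-1/2}(I-W_jW_j^T)\Xi',\qquad U_0=\ortho(W_j,\Xi,\sigma).
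\]
\item For $k=0,\dots,K-1$, compute $G_k=\nabla_GE(U_k)$, choose $t_k>0$, and set
\[
U_{k+1}=\ortho(U_k,-G_k,t_k).
\]
\item Set $W_{j+1}=U_K$.
\end{enumerate}
\end{algo}

We count a cycle as $K+1$ iterations. The step sizes may be any measurable functions of the past, including the perturbation of the current cycle.

\begin{definition}\label{adm}
Let $\theta,\tau\in(0,1]$. The step sizes are \emph{$(\theta,\tau)$-admissible} if, in every cycle,
\[
t_k\ge\tau/L\quad(0\le k<K),\qquad E(U_K)\le E(U_0)-\theta\cD,\quad\text{where }\ \cD=\sum_{k=0}^{K-1}t_k\|G_k\|_F^2 .
\]
\end{definition}

There is no upper bound on $t_k$, and the energy may increase within a cycle. For example, fix $\alpha\in[0,1)$ and $\eta\in(0,1)$, and restart the reference values of \cite{ZH} in each cycle:
\begin{equation}\label{Ck}
\cC_0=E(U_0),\quad q_0=1,\qquad q_{k+1}=\alpha q_k+1,\quad
\cC_{k+1}=\cC_k+\frac{E(U_{k+1})-\cC_k}{q_{k+1}} .
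\end{equation}
Suppose that
\begin{equation}\label{ZHc}
E(U_{k+1})\le\cC_k-\eta t_k\|G_k\|_F^2 .
\end{equation}
Since $1\le q_{k+1}\le(1-\alpha)^{-1}$, we get
\begin{equation}\label{ZH2}
E(U_{k+1})\le\cC_{k+1}\le\cC_k-\eta(1-\alpha)t_k\|G_k\|_F^2 .
\end{equation}
So the second condition of Definition \ref{adm} holds with $\theta=\eta(1-\alpha)$. By \eqref{r2}, every $t_k\le(1-\eta)/(3L)$ satisfies \eqref{ZHc}. Backtracking by a factor $\beta\in(0,1)$ from arbitrary initial guesses of size at least $t_{\min}$ is therefore admissible with $\tau=\min\{Lt_{\min},\beta(1-\eta)/3\}$.

\section{Size-independent complexity}\label{sec-main}
Fix $\nu\in(0,1)$ with $N\ge\nu N_g$, and an accuracy $\epsilon\in(0,1]$. We use the parameters
\begin{equation}\label{par}
\omega=\frac{\epsilon\sqrt\nu}{2},\quad
\ell=\ln\frac6\omega,\quad
\sigma=\frac{\theta\tau\nu\epsilon^2}{10^6\,\ell},\quad
K=\Big\lceil\frac{3\ln(1/\sigma)}{\tau\omega}\Big\rceil,\quad
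\kappa=\frac{\theta\nu\sigma}{16000\,\ell}.
\end{equation}
None of them depends on $N$ or $N_g$, and $\ell>2$. We have not tried to optimize the constants.

\subsection{Energy decrease in one cycle}
In this subsection we study one cycle, conditionally on the past. Replacing $\cE$ by $\cE/L$ and $t_k$ by $Lt_k$, we take $L=1$ in the lemmas and proofs. Let $W=W_j$ and
\[
P=WW^T,\quad Q=I-P,\quad H=H(P),\quad\cK=\cK(P),\quad G=\nabla_GE(W),\quad\cH=\nabla_G^2E(W).
\]
We describe the iterates by
\[
P_k=U_kU_k^T,\qquad X_k=P_k-P,\qquad Z_k=QP_kW\in\mathcal T_W .
\]
The first lemma linearizes the iteration. It does not require the iterates to stay close to $W$.

\begin{lemma}\label{lin}
We have $Z_0=\sigma\Xi+R$ and
\begin{equation}\label{rec}
Z_{k+1}=Z_k-t_k(G+\cH Z_k+S_k)+R_k,
\end{equation}
where $\|R\|_*\le2\sigma^2\|\Xi\|_F^2$, $\|R_k\|_*\le2t_k^2\|G_k\|_F^2$ and $\|S_k\|_*\le14\|X_k\|_F^2$.
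\end{lemma}

\begin{proof}
The claim on $Z_0$ follows from \eqref{r1}. By \eqref{r1} again,
\[
Z_{k+1}-Z_k=-t_kQ(G_kU_k^T+U_kG_k^T)W+R_k
\]
with $R_k$ as stated. Put $X=X_k$, $Z=Z_k$ and $H'=H(P_k)=H+V$. Then
\[
G_kU_k^T+U_kG_k^T=2(H'P_k+P_kH'-2P_kH'P_k).
\]
Using $QP_k=QX$ and $P_kW=W+XW$, we obtain
\begin{equation}\label{four}
\tfrac12Q(G_kU_k^T+U_kG_k^T)W=QH'W+(QH'XW-QXH'W)-2QXH'XW .
\end{equation}
The identity $(P+X)^2=P+X$ gives $PXP=-PX^2P$ and $QXQ=QX^2Q$. Consequently
\[
X=ZW^T+WZ^T+PXP+QXQ,\qquad \|PXP\|_*+\|QXQ\|_*=\|X\|_F^2 .
\]
We now treat the three terms of \eqref{four}, with all errors measured in the trace norm.

By Assumption \ref{smooth}(ii) and (iii), the first term is $\frac12G+Q\cK(ZW^T+WZ^T)W$ up to an error $2\|X\|_F^2$.

In the second term, replacing $H'$ by $H$ costs at most $2\|V\|_F\|X\|_F\le2\|X\|_F^2$. Moreover,
\[
QHXW-QXHW=QHZ-ZW^THW+QH(PXP)W-(QXQ)HW,
\]
and the last two matrices together have norm at most $\|X\|_F^2$.

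The third term has norm at most $2\|X\|_F^2$. In view of \eqref{hess}, the right-hand side of \eqref{four} is thus $\frac12(G+\cH Z)$ up to an error $7\|X\|_F^2$.
\end{proof}

The next lemma removes the dependence on the step sizes. It compares an arbitrary sequence of resolvents with a single semigroup. We write $T_k=\sum_{i<k}t_i$.

\begin{lemma}\label{steps}
Let $\Omega\succeq0$ be self-adjoint on $\mathcal T_W$, let $Y_0\in\mathcal T_W$, and put $y(s)=\|e^{-s\Omega}Y_0\|_2$. For any $t_0,\dots,t_{K-1}>0$, the matrices $Y_{k+1}=(I+t_k\Omega)^{-1}Y_k$ satisfy
\[
\sum_{k=0}^{K-1}t_k\|Y_{k+1}\|_2\le I_0:=\int_0^\infty y(s)\,ds,\qquad
\sum_{k=0}^{K-1}T_kt_k\|Y_{k+1}\|_2\le I_1:=\int_0^\infty s\,y(s)\,ds .
\]
\end{lemma}

\begin{proof}
Let $e_0,e_1,\dots$ be auxiliary independent exponential variables of mean one. Put $s_k=\sum_{i<k}t_ie_i$, and let $\mathbf M$ denote the average over the $e_i$. Since $\mathbf Me^{-\lambda te_i}=(1+t\lambda)^{-1}$ for $\lambda\ge0$, we have $Y_k=\mathbf Me^{-s_k\Omega}Y_0$. Hence $\|Y_k\|_2\le\mathbf My(s_k)$.

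For measurable $\phi\ge0$,
\begin{equation}\label{expo}
t_k\,\mathbf M\phi(s_{k+1})=\mathbf M\int_0^\infty\phi(s_k+u)e^{-u/t_k}du=\mathbf M\int_{s_k}^{s_{k+1}}\phi(s)\,ds .
\end{equation}
Let $\bar y(s)=\int_s^\infty y$. Summing \eqref{expo} with $\phi=y$ gives
\[
\sum_{k\ge i}t_k\|Y_{k+1}\|_2\le\mathbf M\bar y(s_i).
\]
The case $i=0$ is the first claim. Using this bound and then \eqref{expo} with $\phi=\bar y$, we find
\[
\sum_kT_kt_k\|Y_{k+1}\|_2=\sum_it_i\sum_{k\ge i+1}t_k\|Y_{k+1}\|_2
\le\sum_it_i\,\mathbf M\bar y(s_{i+1})\le\int_0^\infty\bar y=I_1 .\qedhere
\]
\end{proof}

We also need two standard facts on Gaussian matrices. Note that $\Xi$ is a centered Gaussian vector in $\mathcal T_W$ with covariance $I/N_g$, so $\Ex\|\Xi\|_F^2\le N$.

\begin{lemma}\label{gauss}
Every self-adjoint operator $\mathcal A$ on $\mathcal T_W$ satisfies
\[
\Ex\|\mathcal A\Xi\|_2\le2\|\mathcal A\|,\qquad
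\Ex\|\mathcal A\Xi\|_F\ge\|\mathcal A\|_\HS/\sqrt{3N_g}.
\]
\end{lemma}

\begin{proof}
Gordon's inequality \cite[Theorem II.13]{DS} states that $\Ex\|\Xi'\|_2\le\sqrt{N_g}+\sqrt N$. Thus $\Ex\|\Xi\|_2\le2$. Let $\|\mathcal A\|\le1$, and let $\tilde\Xi$ be an independent copy of $\Xi$. Then $\mathcal A\Xi+(I-\mathcal A^2)^{1/2}\tilde\Xi$ has the law of $\Xi$. Jensen's inequality in $\tilde\Xi$ gives $\Ex\|\mathcal A\Xi\|_2\le\Ex\|\Xi\|_2$, and the first claim follows by scaling.

For $g=\|\mathcal A\Xi\|_F$, we have $\Ex g^2=\|\mathcal A\|_\HS^2/N_g$ and $\Ex g^4\le3(\Ex g^2)^2$. The second claim follows from H\"older's inequality $\Ex g^2\le(\Ex g)^{2/3}(\Ex g^4)^{1/3}$.
\end{proof}

We can now show that the decrease in one cycle accounts for the whole negative spectrum of the Hessian.

\begin{proposition}\label{cycle}
Let $N\ge\nu N_g$. If Algorithm \ref{alg1} uses the parameters \eqref{par} and $(\theta,\tau)$-admissible step sizes, then, conditionally on the past,
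\begin{equation}\label{drift}
\Ex\,E(W_{j+1})\le E(W_j)-\frac{\kappa}{LN}\Big(\Theta(W_j)^2-\frac12\epsilon^2L^2N^2\Big).
\end{equation}
\end{proposition}

\begin{proof}
Let $\Omega$ equal $-\cH$ on the span of the eigenvectors of $\cH$ with eigenvalues at most $-\omega$, and zero on the orthogonal complement. Its nonzero eigenvalues lie in $[\omega,6]$. Since $\dim\mathcal T_W\le N^2/\nu$,
\begin{equation}\label{cut}
\|\cH_-\|_\HS^2\le\|\Omega\|_\HS^2+\epsilon^2N^2/4 .
\end{equation}

{\bf Step 1. An identity.} For each realization, define
\[
Y_0=\Omega^2\Xi,\qquad Y_{k+1}=(I+t_k\Omega)^{-1}Y_k .
\]
These matrices lie in the range of $\Omega$, so $(I-t_k\cH)Y_{k+1}=Y_k$. Pairing \eqref{rec} with $Y_{k+1}$ gives
\[
\langle Y_{k+1},Z_{k+1}\rangle=\langle Y_k,Z_k\rangle-t_k\langle Y_{k+1},G+S_k\rangle+\langle Y_{k+1},R_k\rangle .
\]
Let $\Omega^\dagger$ be the pseudoinverse. From $t_k\Omega Y_{k+1}=Y_k-Y_{k+1}$ we get $\sum_kt_kY_{k+1}=\Omega\Xi-\Omega^\dagger Y_K$. Summation over $k$ therefore yields
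\begin{equation}\label{ident}
\sigma\|\Omega\Xi\|_F^2-\langle\Omega\Xi,G\rangle
=\langle Y_K,Z_K\rangle-\langle\Omega^\dagger Y_K,G\rangle-\langle Y_0,R\rangle
+\sum_{k=0}^{K-1}\langle Y_{k+1},t_kS_k-R_k\rangle .
\end{equation}

{\bf Step 2. A bound for each realization.} Since $t_k\ge\tau$ and $(1+\tau\omega)^{-K}\le e^{-K\tau\omega/2}\le\sigma^{3/2}$, we have
\[
\|Y_K\|_F\le6\sigma^{3/2}\|\Omega\Xi\|_F,\qquad\|\Omega^\dagger Y_K\|_F\le\sigma^{3/2}\|\Omega\Xi\|_F .
\]
Also $\|Z_K\|_F\le\sqrt N$ and $\|G\|_F\le2\sqrt N$. So the first two terms on the right of \eqref{ident} contribute at most
\[
8\sigma^{3/2}\sqrt N\,\|\Omega\Xi\|_F\le\frac\sigma2\|\Omega\Xi\|_F^2+32\sigma^2N .
\]
The third contributes at most $2\sigma^2\|\Xi\|_F^2\,y(0)$, with $y$ as in Lemma \ref{steps}.

By \eqref{r1} and the Cauchy--Schwarz inequality,
\[
\|X_k\|_F^2\le2\Big(\sigma\|\Xi\|_F+\sum_{i<k}t_i\|G_i\|_F\Big)^2\le4\sigma^2\|\Xi\|_F^2+4T_k\cD .
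\]
Lemmas \ref{lin} and \ref{steps} now give
\begin{align*}
\sum_kt_k|\langle Y_{k+1},S_k\rangle|&\le56\big(\sigma^2\|\Xi\|_F^2\,I_0+\cD I_1\big),\\
\sum_k|\langle Y_{k+1},R_k\rangle|&\le2\cD\max_kt_k\|Y_{k+1}\|_2\le2\cD I_0 .
\end{align*}
Put $A=2y(0)+56I_0$ and $B=2I_0+56I_1$. These depend on $\Xi$ but not on the step sizes. On the event $\mathcal S=\{\langle\Omega\Xi,G\rangle\le0\}$, we conclude that
\begin{equation}\label{path}
\frac\sigma2\|\Omega\Xi\|_F^2\le32\sigma^2N+\sigma^2\|\Xi\|_F^2A+B\cD .
\end{equation}

{\bf Step 3. Averaging.} The derivative of $\lambda^2e^{-s\lambda}$ in $\lambda$ is at most $2\lambda e^{-s\lambda}$. Hence, for $\omega\le\lambda\le6$,
\[
\lambda^2e^{-s\lambda}\le\psi(s):=\omega^2e^{-s\omega}+2\int_\omega^6\mu e^{-s\mu}d\mu .
\]
Here $\psi(0)=36$, $\int_0^\infty\psi\le12$ and $\int_0^\infty s\psi(s)\,ds=1+2\ell$. Lemma \ref{gauss} gives $\Ex y(s)\le2\psi(s)$. Therefore
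\[
\Ex A\le1488,\qquad\Ex B\le160+224\ell\le304\ell .
\]
The symmetry $\Xi\mapsto-\Xi$ and Lemma \ref{gauss} give
\[
\Ex\big[\mathbf 1_{\mathcal S}\|\Omega\Xi\|_F\big]\ge\tfrac12\Ex\|\Omega\Xi\|_F\ge\|\Omega\|_\HS/\sqrt{12N_g}.
\]
We take square roots in \eqref{path}, then expectations, and apply the Cauchy--Schwarz inequality to the two products. This gives
\[
\sqrt{\frac{\sigma}{24N_g}}\,\|\Omega\|_\HS
\le\big(\sqrt{32}+\sqrt{1488}\big)\sigma\sqrt N+\sqrt{304\,\ell\,\Ex\cD}.
\]
As $\sqrt{32}+\sqrt{1488}<45$ and $1/N_g\ge\nu/N$, it follows that
\begin{equation}\label{curv}
\frac{\sigma\nu}{N}\|\Omega\|_\HS^2\le97200\,\sigma^2N+14592\,\ell\,\Ex\cD .
\end{equation}

{\bf Step 4. The gradient and the energy.} By \eqref{lip},
\[
\|(I-P_0)H(P_0)P_0-QHP\|_F\le3\|X_0\|_F .
\]
Hence $\|G\|_F\le\|G_0\|_F+6\sqrt2\,\sigma\|\Xi\|_F$. Since $\tau\|G_0\|_F^2\le\cD$ and $\sigma\le\tau\le1$, we get
\[
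\sigma\nu\|G\|_F^2\le2\Ex\cD+144\sigma^2N .
\]
Adding this to \eqref{curv} and using \eqref{cut}, we obtain
\[
\frac{\sigma\nu}{N}\Big(\Theta(W)^2-\frac{\epsilon^2N^2}4\Big)\le10^5\sigma^2N+16000\,\ell\,\Ex\cD .
\]
The perturbation has mean zero, so \eqref{r2} gives $\Ex E(U_0)\le E(W)+3\sigma^2N$. By admissibility,
\[
\Ex E(U_K)\le E(W)+3\sigma^2N-\theta\,\Ex\cD
\le E(W)-\frac\kappa N\Big(\Theta(W)^2-\frac{\epsilon^2N^2}4\Big)+10\sigma^2N .
\]
Finally, \eqref{par} implies $10\sigma^2\le\kappa\epsilon^2/4$, which proves \eqref{drift}.
\end{proof}

\subsection{Second order stationarity and global optimality}
For $p>0$, we put
\begin{equation}\label{count}
\mathcal N_p=\frac{1}{\theta^2\tau^2\nu^{5/2}\epsilon^{p}}\,\ln^3\frac{12}{\theta\tau\nu\epsilon}.
\end{equation}
By \eqref{par}, $(K+1)/\kappa\le C\mathcal N_3$. Here and below, $C$ denotes an absolute constant.

\begin{theorem}\label{main1}
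Let Assumption \ref{smooth} hold and $N\ge\nu N_g$. Run Algorithm \ref{alg1} from any $W_0$, with the parameters \eqref{par} and any $(\theta,\tau)$-admissible step sizes. Let $J=\lceil4/(\kappa\epsilon^2)\rceil$, and let $\widehat W$ be drawn uniformly from $W_0,\dots,W_{J-1}$. Then
\[
\Ex\,\Theta(\widehat W)^2\le\epsilon^2L^2N^2 ,
\]
and the number of iterations is at most $C\mathcal N_5$.
\end{theorem}

\begin{proof}
Sum the expectations of \eqref{drift} over $j<J$. By \eqref{lip}, the total energy decrease is at most $2LN$. Hence
\[
\frac1J\sum_{j<J}\Ex\,\Theta(W_j)^2\le\frac{\epsilon^2L^2N^2}2+\frac{2L^2N^2}{\kappa J}\le\epsilon^2L^2N^2 .
\]
The number of iterations is $J(K+1)\le C\mathcal N_5$.
\end{proof}

Theorem \ref{main1} does not bound the smallest eigenvalue of the Hessian by a small number. It says that, on average, at most $\epsilon^2N^2/\gamma^2$ eigenvalues lie below $-\gamma L$. This is enough to control the energy per orbital. Define the \emph{aufbau defect}
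\[
\Delta(U)=\tr(U^THU)-\sum_{i=1}^N\lambda_i(H)=\max_{\Gamma\in\cF}\langle H,UU^T-\Gamma\rangle,\qquad H=H(UU^T),
\]
where $\lambda_1(H)\le\lambda_2(H)\le\cdots$. The second equality is Ky Fan's principle. The defect is nonnegative, and it vanishes exactly when $U$ spans an invariant subspace belonging to the $N$ lowest eigenvalues of its own Hamiltonian. Put
\[
\chi=\sup_{\Gamma\in\cF}\|\cK(\Gamma)_+\|_\HS,\qquad
\cE_*=\min_{\cF}\cE\le\min_{\mathcal M^N}E .
\]
The next lemma averages the Hessian over a space of test directions, in the manner of \cite{MMMO}.

\begin{lemma}\label{aufbau}
For every $U\in\mathcal M^N$, we have $\Delta(U)\le\Theta(U)/\sqrt2+\chi$.
\end{lemma}

\begin{proof}
Write $G=\nabla_GE(U)$, $\cH=\nabla_G^2E(U)$ and $\tilde H=PHP+QHQ$. For $\Gamma\in\cF$, we have $\|Q\Gamma U\|_2\le\|\Gamma-I/2\|_2\le1/2$. Hence
\[
\langle H-\tilde H,P-\Gamma\rangle=-\langle G,Q\Gamma U\rangle\le\tfrac12\sqrt N\|G\|_F .
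\]
Let $a_1\ge a_2\ge\cdots$ be the eigenvalues of $U^THU$, with orthonormal eigenvectors $c_i$. Let $b_1\le b_2\le\cdots$ be the eigenvalues of $QHQ$ on the range of $Q$, with orthonormal eigenvectors $w_i$. Let $m$ be the number of indices $i\le\min\{N,N_g-N\}$ with $a_i>b_i$. By Ky Fan's principle,
\[
\max_{\Gamma\in\cF}\langle\tilde H,P-\Gamma\rangle=S:=\sum_{i\le m}(a_i-b_i).
\]
Suppose that $m\ge1$. The $m^2$ matrices $D_{ir}=w_rc_i^T$, $i,r\le m$, are orthonormal in $\mathcal T_U$. The matrices $X_{ir}=(D_{ir}U^T+UD_{ir}^T)/\sqrt2$ are orthonormal as well. By \eqref{hess},
\[
\sum_{i,r\le m}\langle D_{ir},\cH D_{ir}\rangle=-2mS+2\sum_{i,r\le m}\langle X_{ir},\cK X_{ir}\rangle .
\]
An orthogonal projection of rank $m^2$ has Hilbert--Schmidt norm $m$. So the left side is at least $-m\|\cH_-\|_\HS$, and the last sum is at most $m\chi$. Thus $S\le\frac12\|\cH_-\|_\HS+\chi$, which is also true for $m=0$. Altogether,
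\[
\Delta(U)\le\tfrac12\big(\sqrt N\|G\|_F+\|\cH_-\|_\HS\big)+\chi\le\Theta(U)/\sqrt2+\chi .\qedhere
\]
\end{proof}

\begin{theorem}\label{main2}
Under the hypotheses of Theorem \ref{main1}, the following statements hold.
\begin{enumerate}
\item[(i)] The point $\widehat W$ satisfies $\Ex\,\Delta(\widehat W)\le\epsilon LN+\chi$.
\item[(ii)] If $\cE$ is convex on $\cF$, then
\[
\Ex\,E(W_j)\le\cE_*+\epsilon LN+\chi\qquad\text{for all } j\ge1/(\kappa\epsilon).
\]
The first such $j$ is reached after at most $C\mathcal N_4$ iterations.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem \ref{main1}, Lemma \ref{aufbau} and Jensen's inequality.

If $\cE$ is convex, then $E(U)-\cE_*\le\Delta(U)$. Lemma \ref{aufbau} then gives $\Theta(U)^2\ge2(E(U)-\cE_*-\chi)_+^2$. Put
\[
x_j=\frac{\Ex E(W_j)-\cE_*-\chi}{LN}.
\]
By \eqref{drift} and Jensen's inequality,
\[
x_{j+1}\le x_j-\kappa\big(2(x_j)_+^2-\epsilon^2/2\big).
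\]
If $x_j\ge\epsilon/\sqrt2$, then $x_{j+1}\le x_j-\kappa x_j^2$. Otherwise $x_{j+1}\le\epsilon/\sqrt2+\kappa\epsilon^2/2\le\epsilon$. So the inequality $x_j\le\epsilon$ persists once it holds.

If $x_0,\dots,x_j$ all exceed $\epsilon$, then $1/x_{i+1}\ge1/x_i+\kappa$ for $i<j$. This gives $1/\epsilon>1/x_j\ge\kappa j$, so $j<1/(\kappa\epsilon)$. Finally, $\lceil1/(\kappa\epsilon)\rceil(K+1)\le C\mathcal N_4$.
\end{proof}

\begin{remark}\label{sharp}
The term $\chi$ in Lemma \ref{aufbau} is needed, and its coefficient cannot be lowered. Let $N_g=2N$ and $b>1$. Partition $\Gamma$ into $N\times N$ blocks and put
\[
\cE(\Gamma)=\tfrac12\tr\Gamma_{11}-\tfrac12\tr\Gamma_{22}+b\|\Gamma_{12}\|_F^2 .
\]
This convex function satisfies Assumption \ref{smooth} with $L=b$, and $\chi=bN$. At $U=(I_N,0)^T$ the gradient vanishes, and \eqref{hess} gives $\nabla_G^2E(U)=2(b-1)I$. So $U$ represents a strict local minimizer on the Grassmann manifold, yet
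\[
E(U)-\min_{\mathcal M^N}E=\Delta(U)=N=\chi/b .
\]
Convexity of $\cE$ alone is thus not enough for second order conditions to imply a small error per orbital. What helps is that $\cK$ has far fewer than $N^2$ large positive eigenvalues.
\end{remark}

\section{Adaptive step size strategy}\label{sec-adapt}
The strategy of \cite{DZZ} restricts each step by $t_k\|D_k\|_F\le\vartheta_k$, and the experiments there use a constant radius $\vartheta_k$. A constant radius is incompatible with a size-independent number of iterations.

\begin{proposition}\label{radius}
Let $U_{k+1}=\ortho(U_k,D_k,t_k)$, with arbitrary directions $D_k\in\mathcal T_{U_k}$ and $t_k\|D_k\|_F\le\vartheta$. If $E(U_0)-E(U_k)\ge\delta LN$, then $k\ge\delta\sqrt N/(2\vartheta)$.
\end{proposition}

\begin{proof}
By \eqref{lip} and \eqref{r1}, a step changes the energy by at most $2L\|t_kD_k\|_*\le2L\sqrt N\vartheta$.
\end{proof}

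The remainder in \eqref{r3} shows that the spectral norm of the step is what should be restricted. We keep the estimator of \cite{DZZ} and change only the radius.

\begin{algo}[\bf Adaptive step size with a size-consistent radius]\label{alg2}
Fix $\eta\in(0,1/2]$, $\alpha\in[0,1)$ and $t_{\min}>0$, and define $\cC_k$ by \eqref{Ck}. If $G_k=0$, return $t_k=1/L$. Otherwise take any initial guess $t_k^{\rm initial}$ and any $g_k$ with $\|G_k\|_2\le g_k\le2L$, for instance $g_k=\min\{2L,\|G_k\|_F\}$.
\begin{enumerate}
\item Set $\bar t_k=\sqrt{\eta/(10Lg_k)}$ and $t=\min\{\max\{t_k^{\rm initial},t_{\min}\},\bar t_k\}$.
\item \textbf{Estimate.} Compute $h_k=\langle G_k,\nabla_G^2E(U_k)[G_k]\rangle$ and
\[
\zeta_k(t)=\frac{\cC_k-E(U_k)+t\|G_k\|_F^2-t^2h_k/2}{t\|G_k\|_F^2}.
\]
\item \textbf{Judge.} If $\zeta_k(t)\ge\eta$, return $t_k=t$.
\item \textbf{Improve.} Otherwise return $t_k=\min\{\|G_k\|_F^2/h_k,\ \bar t_k\}$.
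\end{enumerate}
\end{algo}

In the notation of \cite{DZZ}, the radius is $\vartheta_k=\bar t_k\|G_k\|_F$. No trial point is computed. The bound $\bar t_k$ tends to infinity with $1/g_k$, so long steps remain available near a critical point.

\begin{theorem}\label{adapt}
Under Assumption \ref{smooth}, Algorithm \ref{alg2} is well defined, and its step sizes are $(\theta,\tau)$-admissible with
\[
\theta=\eta(1-\alpha)/2,\qquad\tau=\min\{Lt_{\min},\sqrt{\eta/20}\}.
\]
Hence Theorems \ref{main1} and \ref{main2} apply to Algorithm \ref{alg1} with these step sizes, whatever the initial guesses are.
\end{theorem}

\begin{proof}
We show by induction that $E(U_k)\le\cC_k$ and that \eqref{ZHc} holds with $\eta/2$ in place of $\eta$. Suppose that $E(U_k)\le\cC_k$. If $G_k=0$, the energy does not change and \eqref{ZHc} holds.

Let $G_k\ne0$. If $h_k\le0$, then $\zeta_k(t)\ge1$, so the last step is reached only when $h_k>0$. In that case $t_kh_k\le\|G_k\|_F^2$, which gives $\zeta_k(t_k)\ge1/2\ge\eta$. Thus $\zeta_k(t_k)\ge\eta$ and $t_k\le\bar t_k$ in all cases. By \eqref{r3},
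\[
E(U_{k+1})\le\cC_k-\eta t_k\|G_k\|_F^2+5Lt_k^3g_k\|G_k\|_F^2\le\cC_k-\frac\eta2t_k\|G_k\|_F^2 .
\]
Now \eqref{ZH2} completes the induction and gives the value of $\theta$. The value of $\tau$ follows from $\bar t_k\ge\sqrt{\eta/20}/L$, from $h_k\le6L\|G_k\|_F^2$, and from $\sqrt{\eta/20}<1/6$.
\end{proof}

\section{Applications to electronic structure calculations}\label{sec-ks}
\subsection{Kohn--Sham models on a grid}
For $\Gamma\in\cF$, let $\rho=\diag\Gamma\in[0,1]^{N_g}$ be the density. We consider
\begin{equation}\label{model}
\cE(\Gamma)=\tr(h\Gamma)+\frac12\rho^Tv\rho+\sum_xf(\rho_x)-\frac12\sum_{x,y}w_{xy}\Gamma_{xy}^2 .
\end{equation}
The symmetric matrix $h$ contains the kinetic energy and the pseudopotentials. The symmetric matrix $v$ is the Hartree kernel, and $f\in C^3(\mathbb R)$ is a local exchange-correlation term. The exact exchange kernel $w$ is positive semidefinite with nonnegative entries, and may be zero. Let $\|v\|_\infty=\max_x\sum_y|v_{xy}|$, and choose
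\begin{equation}\label{Lks}
L\ge\|h\|_2+\|v\|_\infty+\max_{1\le i\le3}\max_{[0,1]}|f^{(i)}|+\max_xw_{xx}.
\end{equation}

Consider a family of growing systems with a fixed grid spacing, a bounded number of grid points per orbital, and uniformly bounded external potentials. If the Hartree kernel is summable, as the Yukawa kernel is, then one pair $(L,\nu)$ serves for the whole family. The exchange kernel need not be screened. The model is convex when $v\succeq0$, $f$ is convex and $w=0$. This includes the reduced Hartree--Fock model, where $f=0$.

\begin{lemma}\label{verify}
The energy \eqref{model} satisfies Assumption \ref{smooth} with the constant \eqref{Lks}, and $\chi\le L\sqrt{N_g}$.
\end{lemma}

\begin{proof}
With $\circ$ denoting the entrywise product,
\begin{align*}
H(\Gamma)&=h+\Diag\big(v\rho+f'(\rho)\big)-w\circ\Gamma,\\
\cK(\Gamma)X&=\Diag\big((v+\Diag f''(\rho))\diag X\big)-w\circ X .
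\end{align*}
Schur's inequality for $w\succeq0$ states that $\|w\circ X\|_2\le\max_xw_{xx}\,\|X\|_2$ \cite[Section 5.5]{HJ}. The same bound holds in the trace norm by duality, and in the Frobenius norm because $|w_{xy}|\le\max_xw_{xx}$. The symmetric matrix $v$ has norm at most $\|v\|_\infty$ on $\ell^1$, $\ell^2$ and $\ell^\infty$. Also, the $\ell^1$ and $\ell^2$ norms of $\diag X$ are at most $\|X\|_*$ and $\|X\|_F$, respectively. This gives (i) and (ii).

The remainder in (iii) is diagonal, with entries at most $\frac12\max_{[0,1]}|f'''|\,(\rho'_x-\rho_x)^2$ in modulus. This gives (iii).

Finally, $X\mapsto-w\circ X$ is negative semidefinite, and the other part of $\cK(\Gamma)$ has rank at most $N_g$. So $\cK(\Gamma)$ has at most $N_g$ positive eigenvalues, each at most $L$.
\end{proof}

\subsection{Accuracy per electron}
Theorem \ref{main2} and Lemma \ref{verify} give the following result.

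\begin{corollary}\label{KS}
Let $\cE$ be given by \eqref{model}, with $L$ as in \eqref{Lks} and $N\ge\nu N_g$. Run Algorithm \ref{alg1} from any initial guess, with the parameters \eqref{par} and $(\theta,\tau)$-admissible step sizes, for example those of Algorithm \ref{alg2}. After at most $C\mathcal N_5$ iterations,
\[
\frac{\Ex\,\Delta(\widehat W)}{N}\le L\Big(\epsilon+\frac1{\sqrt{\nu N}}\Big).
\]
If the model is convex, then at the end of every cycle after the first $C\mathcal N_4$ iterations,
\[
\frac{\Ex\,E(W_j)-\min_{\mathcal M^N}E}{N}\le L\Big(\epsilon+\frac1{\sqrt{\nu N}}\Big).
\]
\end{corollary}

The corollary assumes nothing about a gap at the Fermi level, so it applies to metals as well as insulators. The interaction need not be small relative to $h$, and the initial guess may be an excited state. In the convex case, Markov's inequality shows that the error per electron is at most $p^{-1}$ times the stated bound with probability at least $1-p$.

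\begin{remark}
The exchange term $f(\rho)=-c_x\rho^{4/3}$ of the local density approximation is not $C^3$ at zero. One may run the method with $f(\rho+\rho_0)$ instead, where $0<\rho_0\le1$. This changes the Hamiltonian by at most $\frac43c_x\rho_0^{1/3}$ in the spectral norm, and makes $L=O(\rho_0^{-5/3})$. Since $f$ is concave, $\chi\le\|v\|_\infty\sqrt{N_g}$. The expected aufbau defect per electron in the original model is then at most
\[
\tfrac83c_x\rho_0^{1/3}+\epsilon L+\|v\|_\infty(\nu N)^{-1/2}.
\]
Choosing $\rho_0$ and then $\epsilon$ makes the first two terms smaller than any given $\delta$, with a number of iterations polynomial in $1/\delta$ and independent of $N$.
\end{remark}

\section{Concluding remarks}\label{sec-end}
We have shown that, under size-independent smoothness bounds and with $N_g=O(N)$, a perturbed gradient type line search method needs a number of iterations that depends on the accuracy per orbital but not on the number of orbitals. For screened convex models it approaches the ground state energy per electron. For nonconvex Kohn--Sham models we obtain approximate aufbau states, and we make no claim of global optimality.

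The results have several limits. The constants in \eqref{par} are far too pessimistic for practical use, the exponents of $\epsilon$ are not claimed to be optimal, and we report no numerical experiments. The constant $L$ grows when the grid is refined. For the unscreened Coulomb Hartree kernel it also grows with the diameter of the system, so the bounds are then not size-independent. In particular, they do not directly cover the computations in \cite{DZZ}. Preconditioned directions are a natural way to try to remove both dependences.

Some perturbation is needed if every initial guess is allowed, since the gradient method does not move from a critical point. We do not know whether a random initial guess alone gives a size-independent bound.

\appendix
\section{Proof of Lemma \ref{retr}}\label{app}
Let $D=\sum_is_iw_ic_i^T$ be a singular value decomposition with $s_i>0$, and put $u_i=Uc_i$. The vectors $u_i$ and $w_i$ are orthonormal, and the range of $U+D$ is obtained from that of $U$ by replacing each $u_i$ with $u_i+s_iw_i$. Put $\ddot P=DD^T-UD^TDU^T$. The matrices $X$, $\dot P$ and $\ddot P$ leave each plane $\operatorname{span}\{u_i,w_i\}$ invariant and vanish on the orthogonal complement of these planes. On one plane, with $s=s_i$,
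\[
X=\frac1{1+s^2}\begin{pmatrix}-s^2&s\\ s&s^2\end{pmatrix},\qquad
X-\dot P=\frac{s^2}{1+s^2}\begin{pmatrix}-1&-s\\-s&1\end{pmatrix},\qquad
X-\dot P-\ddot P=-s^2X .
\]
Their eigenvalues are $\pm s^p/\sqrt{1+s^2}$ with $p=1,2,3$, respectively. This proves \eqref{r1}, and also
\begin{equation}\label{more}
\|X\|_2\le\|D\|_2,\quad
\|X-\dot P\|_F\le\sqrt2\|D\|_2\|D\|_F,\quad
\|X-\dot P-\ddot P\|_*\le2\|D\|_2\|D\|_F^2 .
\end{equation}

By \eqref{lip}, $\cE(P+X)\le\cE(P)+\langle H,X\rangle+\frac L2\|X\|_F^2$. Since $\langle H,\dot P\rangle=\langle G,D\rangle$, the bounds \eqref{r1} give \eqref{r2}.

For \eqref{r3}, note that \eqref{hess} implies
\[
\tfrac12\langle D,\nabla_G^2E(U)[D]\rangle=\langle H,\ddot P\rangle+\tfrac12\langle\dot P,\cK\dot P\rangle .
\]
By Assumption \ref{smooth}(iii),
\begin{align*}
\cE(P+X)-\cE(P)-\langle H,X\rangle-\tfrac12\langle X,\cK X\rangle
&=\int_0^1\langle H(P+sX)-H-s\cK X,X\rangle\,ds\\
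&\le\tfrac L3\|X\|_F^2\|X\|_2\le\tfrac23L\|D\|_2\|D\|_F^2 .
\end{align*}
Moreover, \eqref{r1} and \eqref{more} give
\begin{align*}
\langle H,X-\dot P-\ddot P\rangle&\le2L\|D\|_2\|D\|_F^2,\\
\tfrac12\langle X,\cK X\rangle-\tfrac12\langle\dot P,\cK\dot P\rangle
&\le\tfrac L2\|X-\dot P\|_F\big(\|X\|_F+\|\dot P\|_F\big)\le2L\|D\|_2\|D\|_F^2 .
\end{align*}
Adding the last three estimates proves \eqref{r3}.\qed

\end{document}
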